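\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\def\Fluc{{\rm fluc}}
\def\Int{{\rm int}\,}
\def\R{\mathbb{R}}
\def\Par{\mathcal{P}}
\def\Bl{\mathcal{B}}

\begin{document}
\title{Online Learning with Unbounded Losses under Partial Monitoring: a Criterion of Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sequential decisions under linear partial monitoring when no bound on the losses is known. Following V'yugin, we compare the regret with the volume of the game, that is, the total size of the outcomes so far. We characterize the games in which a single algorithm is consistent whenever the volume is unbounded and the share of the last step in it tends to zero. Observability is not sufficient. The criterion rests on an iterated elimination of actions whose regret can be hidden from the remaining ones. It holds for bandits with nonnegative losses and fails for bandits with gains. For polyhedral outcome cones we obtain a classification into five types, with optimal regret exponents. We also find the sharp threshold on the scaled fluctuation for Hannan consistency.
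\end{abstract}

\section{Introduction}

In online learning, Learner chooses one of $N$ actions at each step, suffers its loss, and tries to perform as well as the best action in hindsight. Usually the losses lie in a known interval and the regret is compared with the number of steps. This comparison loses its meaning when the sizes of the losses change without restriction.

V'yugin~\cite{Vyu} proposed to compare the regret with the {\it volume} $v_t=v_0+\sum_{j\le t}\max_i|s^i_j|$, where $s^i_j$ is the loss of action $i$ at step $j$. He showed that the {\it scaled fluctuation} $\Fluc(t)=(v_t-v_{t-1})/v_t$ has to be restricted. For full information he constructed an algorithm which, given a bound $\Fluc(t)\le\gamma(t)\to0$, has expected regret $o(v_T)$. It is Hannan consistent if $\sum_t\gamma(t)^2<\infty$. He asked whether one can dispense with the knowledge of $\gamma$, and what happens under partial monitoring. We call an algorithm {\it universal} if its expected regret is at most $o(v_T)$ whenever $v_t\to\infty$ and $\Fluc(t)\to0$.

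With full information, the scale-free algorithms of~\cite{CMS,REGK,OP} are universal. Much less is known for partial feedback. Poland and Hutter~\cite{PH} and Allenberg et al.~\cite{AAGO} treated losses of prescribed growth. For bandits, Hadiji and Stoltz~\cite{HS} obtained regret $O(\sqrt{NT\ln N})$ times the unknown range. Putta and Agrawal~\cite{PA} and Chen and Zhang~\cite{CZ} gave bounds in terms of the norms of the loss vectors $s_t$. For nonnegative losses the bound of~\cite{CZ} is $(N\sum_t\|s_t\|_\infty^2)^{1/2}$, up to logarithms. For signed losses both papers have an additional term, which either contains $\sqrt T$ or grows faster than linearly with the scale. Such a term need not be $o(v_T)$.

For bounded losses, partial monitoring games are classified by global and local observability. See Bart\'ok et al.~\cite{BFPRS} and Lattimore and Szepesv\'ari~\cite{LS19,LS20} for finite games, and~\cite{KLK,DEC} for games with linear signals. We consider linear signals and allow the outcomes to range over an arbitrary closed convex cone. This covers experts, bandits, feedback graphs and linear bandits with finitely many actions, with signed or one-sided losses.

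We answer the two questions of~\cite{Vyu} together, for all such games. Call a set of actions {\it vigilant} if all its members are optimal whenever all of them receive the zero signal. There is a largest vigilant set, which we call the {\it core}. Theorem~\ref{main} states that a universal algorithm exists if and only if
\begin{itemize}
\item every Pareto action, together with its duplicates, is vigilant, and
\item the signals of the core determine the loss differences of the Pareto actions.
\end{itemize}
The core is found by iterated elimination. An action whose cost nobody observes is useless for exploration. So is an action whose cost is observed only by useless actions, and so on, to any depth.

Necessity is proved in Section~\ref{games} by a construction that nests one scale of losses inside another, with one scale for each eliminated action. In Section~\ref{alg} we construct a universal algorithm. For polyhedral cones its regret is $O(\varphi_T^{1/3}v_T)$, where $\varphi_T$ is the share of the largest step in $v_T$. In locally observable games the regret is $O(\varphi_T^{1/2}v_T)$. Both exponents are optimal.

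A variant of this algorithm is Hannan consistent whenever $\Fluc(t)\ln\ln v_t\to0$. If $\gamma$ is known, global observability alone suffices, and the condition $\sum_t\gamma(t)^2<\infty$ can be replaced by $\gamma(t)\ln t\to0$. These thresholds are sharp even with full information. Section~\ref{ex} contains examples.

\section{Games of partial monitoring with unbounded one-step losses}\label{games}

A {\it game} consists of a closed convex cone $K\subseteq\R^d$ of outcomes and, for each action $i=1,\dots,N$, a linear loss function $s^i:\R^d\to\R$ and a linear signal map $A_i$ into a Euclidean space. Passing to the span of $K$, we assume that $\Int K\ne\emptyset$ and $d\ge1$. Fix a norm such that $|s^i(\theta)|\le\|\theta\|$, and rescale the signals so that $|A_i\theta|\le\|\theta\|$. The choice of the norm affects only constants.

Learner knows the game. A sequence $\theta_1,\theta_2,\ldots\in K$, unknown to Learner, is fixed in advance.

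\medskip
\noindent{\bf Protocol.}

\noindent FOR $t=1,2,\dots$

Choose an action $I_t$, using past signals and internal randomization.

Suffer the loss $s^{I_t}(\theta_t)$ and observe only the signal $A_{I_t}\theta_t$.

\noindent ENDFOR
\medskip

Put $s^i_t=s^i(\theta_t)$, $s^i_{1:T}=\sum_{t\le T}s^i_t$ and $s_{1:T}=\sum_{t\le T}s^{I_t}_t$. The expected regret is $R_T=E(s_{1:T})-\min_is^i_{1:T}$. Define
$$
\Delta v_t=\|\theta_t\|,\quad v_t=1+\sum_{j\le t}\Delta v_j,\quad
\Fluc(t)=\frac{\Delta v_t}{v_t},\quad
\varphi_T=\frac{\max_{t\le T}\Delta v_t}{v_T}.
$$
If $\theta$ is the loss vector with the maximum norm, $v_t$ is the volume of~\cite{Vyu}.

A sequence is {\it admissible} if $v_t\to\infty$ and $\Fluc(t)\to0$. In this case $\varphi_T\to0$. An algorithm is {\it consistent} on a sequence if $\limsup R_T/v_T\le0$. It is {\it Hannan consistent} if $\limsup(s_{1:T}-\min_is^i_{1:T})/v_T\le0$ almost surely. It is {\it universal} if it is consistent on every admissible sequence.

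A simple example shows why the bandit bounds for signed losses need an additional term.

\begin{proposition}\label{bandit}
Let $\rho\ge1$. Suppose that a two-armed bandit algorithm has expected regret at most $\rho(\sum_t\|s_t\|_\infty^2)^{1/2}$ on all sequences of length at most $T$ with losses in $[-4T,0]$. Then $\rho\ge T^{1/6}/10$.
\end{proposition}
{\it Proof.} Let $L=\lfloor\sqrt T/(4\rho)\rfloor$. We may assume $L\ge1$. On $T$ copies of $(-1,0)$ the second arm is played at most $\rho\sqrt T$ times on average. There are at least $T/(2L)$ disjoint windows of length $L$, so in one of them this arm is not played at all with probability at least $1/2$. Change the losses in this window to $(-1,-4T)$ and stop at its end. The regret is at least $L(4T-1)/2-T\ge LT/2$ and at most $5\rho T\sqrt L$. Hence $\sqrt T/(4\rho)\le L+1\le101\rho^2$. $\triangle$

\medskip
We turn to general games. Put
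$$
r^i(\theta)=s^i(\theta)-\min_js^j(\theta),\quad
O(\theta)=\{i:r^i(\theta)=0\},\quad
K_i=\{\theta\in K:r^i(\theta)=0\}.
$$
An action $a$ is {\it Pareto} if its cell $K_a$ has nonempty interior. Let $\Par$ be the set of Pareto actions and let $[a]=\{i:s^i=s^a\}$. Then $O(\theta)=[a]$ on $\Int K_a$. The Pareto cells cover $K$, since they are closed and the other cells are nowhere dense. As $\sum_{t\le T}\theta_t\in K$, some Pareto action is best in hindsight. A game is {\it trivial} if $\Par$ is a single class $[a]$.

A vector $h\in\R^d$ is {\it invisible} to a set $S$ of actions if $A_jh=0$ for all $j\in S$. The set $S$ {\it resolves} a set $U$ if $s^a(h)=s^b(h)$ for all $a,b\in U$ and all $h\in\R^d$ invisible to $S$. Equivalently, each difference $s^a(\theta)-s^b(\theta)$ is a sum of linear functions of the signals $A_j\theta$, $j\in S$. A game is {\it globally observable} if the set of all actions resolves $\Par$. It is {\it locally observable} if $O(\theta)$ resolves $O(\theta)$ for every $\theta\in\Int K$.

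A set $S$ is {\it vigilant} if
$$
S\subseteq O(w)\quad\mbox{for every $w\in K$ invisible to $S$.}
$$
A union of vigilant sets is vigilant. The {\it core} $S^*$ is the largest vigilant set. It may be empty.

\begin{theorem}\label{main}
A game has a universal algorithm if and only if both of the following conditions hold:
\begin{itemize}
\item[{\rm(A)}] the class $[a]$ is vigilant for every $a\in\Par$;
\item[{\rm(B)}] the core $S^*$ resolves $\Par$.
\end{itemize}
\end{theorem}
{\it Proof.} Sufficiency follows from Theorem~\ref{upper} below. We prove necessity, starting with three lemmas.

A {\it tie} is a pair $(\theta^\circ,h)$ such that $\theta^\circ\in\Int K$, $\|\theta^\circ\|=1$, $\|h\|\le1/2$, $\theta^\circ\pm h\in K$, and $g=s^b(h)-s^a(h)>0$ for some $a,b\in O(\theta^\circ)$. Note that $g\le1$. Comparing with $a$ in the first term and with $b$ in the second, we get
\begin{equation}\label{tie}
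r^i(\theta^\circ+\mu h)+r^i(\theta^\circ-\mu h)\ge g\mu
\quad\mbox{for all $i$ and $0\le\mu\le1$.}
\end{equation}

\begin{lemma}\label{tielem}
If $S$ does not resolve $\Par$, there is a tie with $h$ invisible to $S$. In particular, every nontrivial game has a tie.
\end{lemma}
{\it Proof.} Take $h$ invisible to $S$ such that the numbers $s^a(h)$, $a\in\Par$, are not all equal. Group the Pareto cells by the value of $s^a(h)$. The unions of the groups are finitely many closed sets, each meeting $\Int K$, and they cover this connected set. So two of them meet at a point $\theta^\circ\in\Int K$. Rescale $\theta^\circ$ and $h$. For the last assertion take $S=\emptyset$. $\triangle$

\medskip
If $\theta_t=\beta_tw+z_t$ with $\beta_t\ge0$, comparison with an action from $O(w)$ gives
\begin{equation}\label{compare}
R_T\ge\sum_{t\le T}\beta_tE\,r^{I_t}(w)-2\sum_{t\le T}\|z_t\|.
\end{equation}

Fix a universal algorithm. For a finite sequence $x$ of outcomes, let $v(x)$ and $R(x)$ be the final volume and expected regret. Call $x$ {\it $\gamma$-slow} if $\Delta v_t\le\gamma v_{t-1}$ at all its steps. Let $x\circ z$ be the sequence $x$ followed by the sequence $z$ multiplied by $v(x)$. This operation is associative, preserves $\gamma$-slowness, and satisfies $v(x\circ z)=v(x)v(z)$.

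We say that $x$ is {\it $(\gamma,\delta)$-locked} if $R(x\circ z)\le\delta\,v(x\circ z)$ for every $\gamma$-slow $z$. Each such $x\circ z$ is then $(\gamma,\delta)$-locked too. The next lemma adapts the locking sequence argument of Blum and Blum~\cite{BB}.

\begin{lemma}\label{lock}
For all $x$, $\gamma'\in(0,1]$ and $\delta>0$ there are $\gamma\in(0,\gamma']$ and a $\gamma'$-slow $z$ such that $x\circ z$ is $(\gamma,\delta)$-locked.
\end{lemma}
{\it Proof.} Suppose not, and extend $x$ in stages $k=1,2,\dots$. At stage $k$, first compose with a $(\gamma'/k)$-slow sequence of volume $2$. The result is not $(\gamma'/k,\delta)$-locked, so a further $(\gamma'/k)$-slow extension makes $R>\delta v$. The resulting infinite sequence is admissible, and the algorithm is not consistent on it. $\triangle$

\medskip
For $\gamma>0$ and $M>1$, a {\it $(\gamma,M)$-ramp} is a finite sequence of positive numbers such that $\beta_t\le\gamma(1+\sum_{j<t}\beta_j)$ and $1+\sum_t\beta_t=M$. Let $\gamma,\delta\in(0,1]$. Let $w\in K$ be a unit vector for which some action is not optimal, and let $c(w)\le2$ be the least positive value of $r^i(w)$. Given outcomes $z=(z_1,\dots,z_n)$ with $n\ge2/\gamma$, put $M=2v(z)/(\gamma\delta)$, take a $(\gamma,M)$-ramp $\beta_1,\dots,\beta_l$, and define
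$$
{\rm mask}_{\gamma,\delta}(w,z)=
\Bigl(\beta_1w,\dots,\beta_lw,\ z_1+\frac Mnw,\dots,z_n+\frac Mnw\Bigr).
$$
We call the last $n$ steps the {\it plateau}.

\begin{lemma}\label{mask}
This sequence is $\gamma$-slow. If $x$ is $(\gamma,\delta)$-locked, then on $x\circ{\rm mask}_{\gamma,\delta}(w,z)$ the expected number of plateau steps with $I_t\notin O(w)$ is at most $4\delta n/c(w)$.
\end{lemma}
{\it Proof.} On the plateau the volume is at least $M$, and each outcome has norm at most $v(z)+M/n\le\gamma M$. The final volume is at most $3M$. Let $\nu$ be the expected number in question. Dividing (\ref{compare}) by $v(x)$, we obtain $c(w)\nu M/n-2v(z)\le3\delta M$. It remains to use $2v(z)\le\delta M$. $\triangle$

\medskip
We will couple runs of the algorithm by using the same internal randomness. Two coupled runs choose the same actions up to and including the first step at which the chosen action receives different signals.

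\medskip
{\it Necessity of} (A). Suppose that a unit vector $w\in K$ is invisible to $[a]$, where $a\in\Par$, and $c=r^a(w)>0$. Take a unit vector $\theta\in\Int K_a$, so that $O(\theta)=[a]$. Put $\delta_0=c/4$ and $M_0=20/c$. Lemma~\ref{lock} gives a $(\gamma_0,\delta_0)$-locked sequence with $\gamma_0\le1$. Let $\beta_1,\dots,\beta_L$ be a $(\gamma_0/4,M_0)$-ramp and put $\delta_1=c(\theta)/(8L)$. Applying Lemma~\ref{lock} again with $\gamma'=\gamma_0$, we get $\gamma_1\le\gamma_0$ and a sequence $x$ which is locked for both pairs $(\gamma_0,\delta_0)$ and $(\gamma_1,\delta_1)$.

Let $z$ consist of $JL$ zeros, where $J\ge4/\gamma_1$, and consider $x\circ{\rm mask}_{\gamma_1,\delta_1}(\theta,z)$. Split the plateau into $J$ windows of length $L$. By Lemma~\ref{mask}, in some window only actions from $[a]$ are played with probability at least $1/2$. The part $x'$ preceding this window is $(\gamma_0,\delta_0)$-locked. The outcomes in the window equal $v(x')\sigma\theta$, where $L\sigma\le1/J\le\gamma_0/4$.

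Put $z'=(\sigma\theta+\beta_tw)_{t\le L}$. Its $t$th outcome has norm at most $\frac{\gamma_0}2(1+\sum_{j<t}\beta_j)$, and the preceding volume is at least $\frac12(1+\sum_{j<t}\beta_j)$. So $z'$ is $\gamma_0$-slow. Since $w$ is invisible to $[a]$, on $x'\circ z'$ the algorithm still stays in $[a]$ throughout the window with probability at least $1/2$. By (\ref{compare}) and the locking property,
$$
6\le\frac c2(M_0-1)-3\le\frac{R(x'\circ z')}{v(x')}\le\delta_0(M_0+1)\le5.5,
$$
a contradiction.

\medskip
{\it Necessity of} (B). A set $S$ that strictly contains $S^*$ is not vigilant. So some unit vector $w\in K$ is invisible to $S$ and has $r^j(w)>0$ for some $j\in S$. Here $j\notin S^*$, because $S^*$ is vigilant. Starting from the set of all actions, remove such actions one at a time. This lists the actions outside the core as $j_m,\dots,j_1$ and gives unit vectors $w_k\in K$ such that
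\begin{equation}\label{elim}
r^{j_k}(w_k)>0,\qquad w_k\mbox{ is invisible to }S^*\cup\{j_1,\dots,j_k\}.
\end{equation}

Suppose that (B) fails, and take a tie $(\theta^\circ,h)$ with $h$ invisible to $S^*$. We define blocks $\Bl_0,\dots,\Bl_m$. Put $\delta_0=g/12$ and $M_0=20/g$, and take a $(\gamma_0,\delta_0)$-locked sequence with $\gamma_0\le1$. Let $\Bl_0=(\beta_t\theta^\circ)_t$, where $(\beta_t)$ is a $(\gamma_0/3,M_0)$-ramp. For $k=1,\dots,m$, let $L_{k-1}$ be the length of $\Bl_{k-1}$ and put
$$
\delta_k=\frac{c(w_k)}{8mL_{k-1}}.
$$
By Lemma~\ref{lock} with $\gamma'=\gamma_{k-1}$, extend the current locked sequence to a $(\gamma_k,\delta_k)$-locked one. It remains locked for all earlier pairs. Choose an integer $J_k\ge2/\gamma_k$ and define
$$
\Bl_k={\rm mask}_{\gamma_k,\delta_k}
(w_k,\underbrace{\Bl_{k-1}\circ\dots\circ\Bl_{k-1}}_{J_k\ \rm copies}).
$$
Each $\Bl_k$ is $\gamma_k$-slow. We prove the following by downward induction on $k$.

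\smallskip
\noindent$(*_k)$ {\it There is a sequence $x_k$, which is $(\gamma_l,\delta_l)$-locked for all $l\le k$, such that on $x_k\circ\Bl_k$ the probability of playing any of $j_{k+1},\dots,j_m$ during the final block $\Bl_k$ is at most $\sum_{l=k+1}^m\frac1{2m}$.}
\smallskip

For $k=m$ take the last locked sequence constructed. Assume $(*_k)$ with $k\ge1$. By Lemma~\ref{mask}, during one of the $J_k$ copies of $\Bl_{k-1}$ the expected number of plays of $j_k$ is at most $4\delta_kL_{k-1}/c(w_k)=1/(2m)$. Select this copy.

Now remove the mask: replace its ramp by zero outcomes and delete the added multiples of $w_k$ from its plateau. By (\ref{elim}), the coupled runs on the masked and unmasked sequences coincide unless one of $j_{k+1},\dots,j_m$ is played during $\Bl_k$. Hence, on the unmasked sequence, one of $j_k,\dots,j_m$ is played during the selected copy with probability at most $(m-k+1)/(2m)$.

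Let $x_{k-1}$ be the part of the unmasked sequence that precedes the selected copy. It is the composition of $x_k$ with zeros and copies of $\Bl_{k-1}$, all of which are $\gamma_{k-1}$-slow. So it is locked for all $l\le k-1$. The unmasked sequence begins with $x_{k-1}\circ\Bl_{k-1}$. This proves $(*_{k-1})$.

By $(*_0)$, on $x_0\circ\Bl_0$ only core actions are played during $\Bl_0$ with probability at least $1/2$. Put $z^\pm=(\beta_t(\theta^\circ\pm h))_t$. Since $\frac12\le\|\theta^\circ\pm h\|\le\frac32$, these sequences are $\gamma_0$-slow and have volume at most $3M_0/2$. On the event above, the runs on $x_0\circ z^+$ and $x_0\circ z^-$ coincide. By (\ref{tie}), (\ref{compare}) and the locking property,
$$
5.5\le\frac g2(M_0-1)-4\le
\frac{R(x_0\circ z^+)+R(x_0\circ z^-)}{v(x_0)}\le3\delta_0M_0=5.
$$
This contradiction completes the proof of necessity. $\triangle$

\medskip
The next two propositions will show that the results of Section~\ref{alg} are sharp. The first uses the standard two-point argument of partial monitoring (cf.~\cite{BFPRS}).

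\begin{proposition}\label{rates}
For every nontrivial game there is $c>0$ such that, for all large $T$, every algorithm has $R_T\ge c\varphi_T^{1/2}v_T$ on some sequence with $\varphi_T\le3/T$. If the game is not locally observable, this holds with the exponent $1/3$.
\end{proposition}
{\it Proof.} Take a tie and let $\theta_t=\theta^\circ+\xi_th$. The signs $\xi_t=\pm1$ are independent, with mean $\mu\le1/2$ under one law and $-\mu$ under the other. Always $\varphi_T\le3/T$ and $v_T\le3T$. The average regrets under the two laws are at least $\sum_tE\,r^{I_t}(\theta^\circ\pm\mu h)$.

Let $\nu$ be the expected number of plays of actions with $A_ih\ne0$ under the first law. By the chain rule, the Kullback--Leibler divergence between the two laws of the history is at most $3\mu^2\nu$. If $\nu\le1/(6\mu^2)$, Pinsker's inequality and (\ref{tie}) show that the two average regrets sum to at least $g\mu T/2$. Taking $\mu=(6T)^{-1/2}$ proves the first assertion.

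If the game is not locally observable, we can choose the tie with $h$ invisible to $O(\theta^\circ)$. Take $\mu=T^{-1/3}$. Either the preceding bound applies, or $\nu>T^{2/3}/6$ and each play counted in $\nu$ costs at least $c(\theta^\circ)-\mu$. In both cases the regret is at least a constant times $T^{2/3}$. $\triangle$

\begin{proposition}\label{loglog}
For every nontrivial game, every algorithm and every $c>0$, there is an admissible sequence with
$$
\Fluc(t)\le\frac c{\ln(t+2)},\qquad\limsup_{t\to\infty}\Fluc(t)\ln\ln v_t\le c,
$$
on which the algorithm is not Hannan consistent. This holds even if Learner observes the outcomes.
\end{proposition}
{\it Proof.} Take a tie with its actions $a,b$, and a convex combination $\bar s$ of $s^a$ and $s^b$ that differs from every $s^i$. The linear function $s^i-\bar s$ is nonzero, and it is nonnegative at the interior point $\theta^\circ$. So there are $c_1>0$ and unit vectors $w^i\in K$ with $s^i(w^i)-\bar s(w^i)\ge c_1$ for all $i$.

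Let $\Delta v_t=cv_{t-1}/\ln(t+2)$. Then $v_t\to\infty$ and $\ln v_t\le ct$, which gives both bounds on the fluctuation. Fix an integer $J\ge1$ and put $\beta=1/(2\log_2N)$. In each time interval $[2^k,2^{k+1})$, $k\ge1$, choose $\lfloor2^k/(Jk)\rfloor$ disjoint segments of length $Jk$. At each of the last $\lfloor\beta k\rfloor$ steps of a segment, draw a uniform independent guess $i_t$ and put $\theta_t=\Delta v_tw^{i_t}$. At all other steps put $\theta_t=\Delta v_t\theta^\circ$.

The events $\{i_t=I_t\}$ are independent and have probability $1/N$. All guesses in a segment are therefore right with probability at least $2^{-k/2}$. By the Borel--Cantelli lemma this almost surely happens in infinitely many segments. Over $n=O(k)$ steps of the $k$th interval the volume is multiplied by $\exp(c'n/k+o(1))$, where $c'=c/\ln2$. At the end $T$ of a successful segment, comparison with $\bar s$ gives
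$$
\frac{s_{1:T}-\min_is^i_{1:T}}{v_T}\ge c_1(1-e^{-c'\beta})-2e^{-c'J}-o(1).
$$
For large $J$ the right-hand side has a positive limit. By Fubini's theorem, the guesses can be fixed so that Hannan consistency fails almost surely. $\triangle$

\section{A universal algorithm with adaptive exploration}\label{alg}

Assume (A) and (B). Learner cannot bound the outcomes that it does not see. The next lemma bounds the regret of a vigilant set by the signals that this set receives.

\begin{lemma}\label{error}
For every $\delta>0$ there is $\kappa$ such that, for all nonempty vigilant $S$ and all $\theta\in K$,
$$
\max_{i\in S}r^i(\theta)\le\delta\|\theta\|+\frac\kappa{|S|}\sum_{j\in S}|A_j\theta|.
$$
If $K$ is polyhedral, this also holds for $\delta=0$.
\end{lemma}
{\it Proof.} The unit vectors of $K$ with $\max_{i\in S}r^i(\theta)\ge\delta$ form a compact set. By vigilance the sum on the right is positive there, and so it is bounded away from zero. The first assertion follows by homogeneity.

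For polyhedral $K$ we use Hoffman's theorem~\cite{Hof}: the distance to the solution set of a feasible finite system of linear inequalities is at most a constant times the largest violation. Hence the distance from $\theta\in K$ to $\{w\in K:A_jw=0,\ j\in S\}$ is $O(\sum_{j\in S}|A_j\theta|)$. The Lipschitz functions $r^i$, $i\in S$, vanish on that set. $\triangle$

\medskip
Accordingly, our algorithm will use only mixtures of uniform distributions on vigilant sets. A {\it plan} consists of an action $o\in\Par$ and, for each $a\in\Par$, a nonempty vigilant set $S_a$ and linear functions $F_{aj}$, $j\in S^*$, such that
\begin{equation}\label{plan}
\sum_{j\in S^*}F_{aj}(A_j\theta)=s^a(\theta)-s^o(\theta)\quad\mbox{for all }\theta.
\end{equation}
The plan is {\it local} if $F_{aj}=0$ for $j\notin S_a$. Given a distribution $q$ on $\Par$, a plan determines a distribution $\bar q$ on $S^*$: draw $a$ from $q$, and then draw an action uniformly from $S_a$.

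\begin{lemma}\label{plans}
There is a finite family of plans such that, for every $q$, some probability distribution on this family satisfies
\begin{equation}\label{free}
E\sum_j\bar q^js^j(\theta)\le\sum_aq^as^a(\theta)\quad\mbox{for all }\theta\in K.
\end{equation}
If the game is locally observable, all these plans can be chosen local.
\end{lemma}
{\it Proof.} In general, one plan with $S_a=[a]$ is enough. It exists by (A) and (B).

In the locally observable case we adapt the transfer of weight along a tree and the minimax argument of~\cite{LS19,LS20}. Fix $o\in\Par$ and $\lambda\in\Int K_o$. For each $a\in\Par$ we construct a nonempty vigilant set $S_a$ which resolves $\{a,o\}$ and satisfies $s^j(\lambda)\le s^a(\lambda)$ for $j\in S_a$. We proceed in increasing order of $s^a(\lambda)$. For $a\in[o]$ put $S_a=[o]$.

For $a\notin[o]$, take $z\in\Int K_a$ and let $\theta$ be the last point of the segment from $z$ to $\lambda$ that lies in $K_a$. Then $\theta\in\Int K$ and $\theta\ne z,\lambda$. For $j\in O(\theta)$, the function $s^j-s^a$ is nonnegative at $z$ and zero at $\theta$, so it is nonpositive at $\lambda$. Some Pareto cell $K_b$ contains points of the segment beyond $\theta$ and arbitrarily close to it. Thus $b\in O(\theta)$ and $s^b(\lambda)<s^a(\lambda)$.

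The set $O(\theta)$ is vigilant. Indeed, if $w\in K$ is invisible to it, then $a\in O(w)$ by (A), and all $s^j(w)$, $j\in O(\theta)$, are equal by local observability. Since $O(\theta)$ also resolves $\{a,b\}$, the set $S_a=O(\theta)\cup S_b$ has the required properties.

Fix one representation (\ref{plan}) supported on $S_a$ for each triple $(a,o,S_a)$ that occurs. This gives finitely many local plans. Given $q$, consider the vector, indexed by these plans, with coordinates $\sum_j\bar q^js^j(\lambda)-\sum_aq^as^a(\lambda)$. It has a nonpositive coordinate for a dense set of $\lambda\in K$, and hence for all $\lambda\in K$. These vectors thus form a convex cone disjoint from the open positive orthant. The normal of a separating hyperplane, normalized to have sum one, is the required distribution. $\triangle$

\medskip
Let $G\ge1$ bound the norms of all the $F_{aj}$. The algorithm has two parameters: an exponent $\alpha\in\{1/2,1\}$ and a nondecreasing function $f\ge1$. The value $\alpha=1$ is used only in locally observable games, with local plans.

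The algorithm keeps the size $B_t$ of the largest signal seen so far and the total size $D_t$ of the signals seen during exploration. Put $B_0=D_0=0$ and
$$
H_t=B_tf(B_t),\quad W_t=H_t+D_t,\quad
\epsilon_t=\frac12\Bigl(\frac{H_{t-1}}{W_{t-1}}\Bigr)^\alpha,\quad
\eta_t=\frac1{4GNW_{t-1}}.
$$
While $B_{t-1}=0$, put $\epsilon_t=1/2$ and $\eta_t=0$. For bandits, exploration rates driven by the observed cost of exploration appear in~\cite{PA,CZ}, and truncation at a running threshold appears in~\cite{CZ}.

\medskip
\noindent{\bf Algorithm WATCH.}

\noindent FOR $t=1,2,\dots$

Define $q^a_t\propto\exp(-\eta_t\hat s^a_{1:t-1})$ for $a\in\Par$, where $\hat s^a_{1:t-1}=\sum_{j<t}\hat s^a_j$.

Draw a plan for $q_t$ by Lemma~\ref{plans}. Independently draw $Z_t\in\{0,1\}$ with mean $\epsilon_t$.

If $Z_t=1$, draw $I_t$ uniformly from $S^*$. Otherwise draw $I_t$ from $\bar q_t$.

Observe the signal. Put $y_t=|A_{I_t}\theta_t|$ and $p_t^j=(1-\epsilon_t)\bar q^j_t+\epsilon_t/|S^*|$, and define
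$$
\hat s^a_t=\frac{F_{aI_t}(A_{I_t}\theta_t)}{p_t^{I_t}}\,{\bf1}\{y_t\le2B_{t-1}\},\qquad a\in\Par.
$$

Update $B_t=\max(B_{t-1},y_t)$ and $D_t=D_{t-1}+Z_ty_t$.

\noindent ENDFOR

\begin{theorem}\label{upper}
Assume {\rm(A)} and {\rm(B)}, and let $f\equiv1$. For every $\delta>0$ there is a constant $C$, depending only on $\delta$ and the game, such that {\rm WATCH} satisfies
$$
R_T\le\bigl(\delta+C\varphi_T^{\alpha/(1+\alpha)}\bigr)v_T
$$
for all sequences and all $T$. In particular, it is universal. If $K$ is polyhedral, one can take $\delta=0$.
\end{theorem}
{\it Proof.} Note that the algorithm does not depend on $\delta$. Below, $C$ denotes constants depending on $\delta$ and the game, and $E_t$ is the expectation given the first $t-1$ steps. Put
$$
\tau_t=\frac{B_{t-1}}{\epsilon_t},\qquad X_t=\tau_tZ_t{\bf1}\{y_t>2B_{t-1}\}.
$$
From the definitions,
\begin{equation}\label{size}
\tau_t\le\frac{2W_{t-1}}{f(B_{t-1})},\qquad|\hat s^a_t|\le2GN\tau_t,\qquad\eta_t|\hat s^a_t|\le1.
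\end{equation}

\begin{lemma}\label{key}
For any $f$ and each $a\in\Par$ there are adapted random variables $Y_t$ such that
\begin{gather}
E_t(s^{I_t}_t-s^a_t)\le\delta\Delta v_t+E_tY_t,\label{k1}\\
\sum_{t\le T}Y_t\le CW_T+C\sum_{t\le T}X_t,\label{k2}\\
|Y_t|\le C(\Delta v_t+\tau_t),\qquad E_t|Y_t|\le C\Delta v_t.\label{k3}
\end{gather}
\end{lemma}
{\it Proof.} Put $u_t=\max_{j\in S^*}|A_j\theta_t|\le\Delta v_t$ and
\begin{gather*}
\hat r_t=\sum_bq^b_t\hat s^b_t-\hat s^a_t,\qquad Q_t=\eta_t\sum_bq^b_t(\hat s^b_t)^2,\\
Y_t=\hat r_t-Q_t+C_0(Z_ty_t+B_t-B_{t-1}+X_t),
\end{gather*}
where $C_0$ is a sufficiently large constant. Then (\ref{k3}) follows from (\ref{size}) and the inequalities $Q_t\le\sum_bq^b_t|\hat s^b_t|$, $E_t|\hat s^b_t|\le GNu_t$ and $E_tX_t\le u_t$.

To prove (\ref{k2}) we use the usual analysis of exponential weights. The steps with $B_{t-1}=0$ have $\hat s_t=0$ and can be omitted. After them $\eta_t$ is positive and nonincreasing. The function
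$$
\Phi_t(\eta)=-\frac1\eta\ln\Bigl(\frac1{|\Par|}\sum_b e^{-\eta\hat s^b_{1:t}}\Bigr)
$$
is nonincreasing in $\eta$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, we have $\sum_bq^b_t\hat s^b_t-Q_t\le\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)$. The sum of these increments is at most $\Phi_T(\eta_T)\le\hat s^a_{1:T}+(\ln N)/\eta_T$. This gives (\ref{k2}).

It remains to prove (\ref{k1}). Exploration gives
\begin{equation}\label{explore}
\epsilon_tu_t\le NE_t(Z_ty_t).
\end{equation}
Given the plan, the expectation of $Q_t$ is at most
$$
2G^2\eta_tB_{t-1}u_t\sum_{b,j:\,F_{bj}\ne0}q^b_t/p^j_t.
$$
Also, $\eta_tB_{t-1}\le(2\epsilon_t)^{1/\alpha}$. If $\alpha=1/2$, use $p^j_t\ge\epsilon_t/N$. If $\alpha=1$, the plan is local, so $p^j_t\ge q^b_t/(2N)$ in each term. In both cases
\begin{equation}\label{var}
E_tQ_t\le C\epsilon_tu_t.
\end{equation}

First suppose that $u_t\le2B_{t-1}$. Then no signal is truncated, and (\ref{plan}) gives $E_t\hat r_t=\sum_bq^b_ts^b_t-s^a_t$. This number is at most $Cu_t$ in absolute value. By (\ref{free}) and Lemma~\ref{error} for $S^*$,
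\begin{align*}
E_t(s^{I_t}_t-s^a_t)&\le(1-\epsilon_t)E_t\hat r_t+\epsilon_t(\delta\Delta v_t+\kappa u_t)\\
&\le\delta\Delta v_t+E_t\hat r_t+C\epsilon_tu_t.
\end{align*}

Now suppose that $u_t>2B_{t-1}$. Then $E_tX_t\ge B_{t-1}/N$, and truncation gives $|E_t\hat r_t|\le4GNB_{t-1}$. The law of $I_t$ is a mixture of uniform distributions on vigilant sets. We apply Lemma~\ref{error} to each of them and use $y_t\le B_t$:
\begin{align*}
E_t(s^{I_t}_t-s^a_t)&\le\delta\Delta v_t+\kappa E_ty_t\\
&\le\delta\Delta v_t+E_t\hat r_t+CE_t(B_t-B_{t-1}+X_t).
\end{align*}
In both cases, (\ref{explore}) and (\ref{var}) give (\ref{k1}) when $C_0$ is large enough. $\triangle$

\medskip
We return to the theorem, where $W_t=B_t+D_t$. For $\beta>0$ put
$$
D(\beta)=\sum_{t\le T}Z_ty_t{\bf1}\{B_t\le\beta\}.
$$
As long as $B_t\le\beta$, the partial sums equal $D_t$. So at step $t$ the $(1+\alpha)$th power of the partial sum increases by at most
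$$
2Z_t\Delta v_t(D_{t-1}^\alpha+\beta^\alpha){\bf1}\{B_{t-1}\le\beta\}.
$$
Since $\epsilon_tD_{t-1}^\alpha\le B_{t-1}^\alpha/2$ and $\epsilon_t\le1/2$, the conditional mean of this quantity is at most $2\beta^\alpha\Delta v_t$. By Jensen's inequality,
\begin{equation}\label{Dbound}
E\,D(\beta)\le2v_T(\beta/v_T)^{\alpha/(1+\alpha)}.
\end{equation}

We may assume $\varphi_T>0$. Put $\beta_k=2^{-k}\varphi_Tv_T$ for $k\ge0$. Then $W_T\le\beta_0+D(\beta_0)$. If $X_t\ne0$, then $B_t>2B_{t-1}>0$. Hence for each $k$ at most one such step has $B_{t-1}\in(\beta_{k+1},\beta_k]$, and at that step $X_t\le2W_{t-1}\le2(\beta_k+D(\beta_k))$. Apply (\ref{k1}) and (\ref{k2}) to a Pareto action that is best in hindsight. With (\ref{Dbound}) we obtain
$$
R_T\le\delta v_T+C\sum_{k\ge0}\bigl(\beta_k+E\,D(\beta_k)\bigr)
\le\delta v_T+C\varphi_T^{\alpha/(1+\alpha)}v_T.
$$
This proves Theorem~\ref{upper} and completes the proof of Theorem~\ref{main}. $\triangle$

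\medskip
We turn to Hannan consistency. From now on $f(x)=\ln\ln(x+e^e)$ and $\omega_t=v_t/f(v_t)$. The function $x/f(x)$ is increasing, because $f$ is concave and $f(0)=1$.

\begin{theorem}\label{hannan}
Assume {\rm(A)} and {\rm(B)}. With this $f$ and $\alpha=1/2$, the algorithm {\rm WATCH} is Hannan consistent on every sequence such that $v_t\to\infty$ and $\Fluc(t)\ln\ln v_t\to0$.
\end{theorem}
{\it Proof.} We need a martingale form of Prokhorov's strong law~\cite{Pro}. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{slln}
Let $v_t\to\infty$. Let $U_t$ be adapted, with $E_t|U_t|\le C\Delta v_t$ and $|U_t|\le c_t$, where $c_t$ is predictable and $c_t=o(\omega_t)$ almost surely. Then $\sum_{t\le T}(U_t-E_tU_t)=o(v_T)$ almost surely.
\end{lemma}

All asymptotic relations below hold almost surely. By assumption $\Delta v_t=o(\omega_t)$. So $\max_{t\le T}\Delta v_t=o(\omega_T)$ and $H_T=o(v_T)$.

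Fix $\rho\in(0,1/2)$ and let $t^*$ be the last step up to $T$ with $\epsilon_{t^*}>\rho$. Then $D_{t^*-1}\le H_T/\rho^2$. Lemma~\ref{slln} for $U_t=Z_ty_t$ gives
$$
D_T\le H_T/\rho^2+\Delta v_{t^*}+\rho v_T+o(v_T)=\rho v_T+o(v_T).
$$
As $\rho$ is arbitrary, $W_T=o(v_T)$.

Next, $\tau_t\le2\sqrt{B_{t-1}W_{t-1}}$. Since $B_t$ more than doubles when $X_t\ne0$, summing a geometric series gives $\sum_{t\le T}X_t\le C\sqrt{B_TW_T}=o(v_T)$. By (\ref{k2}), $\sum_{t\le T}Y_t\le o(v_T)$.

If $B_{t-1}\le\sqrt{v_t}$, then $\tau_t=O(v_t^{3/4})$. Otherwise (\ref{size}) gives $\tau_t\le2W_{t-1}/f(\sqrt{v_t})$. Thus $\tau_t=o(\omega_t)$. By (\ref{k3}), Lemma~\ref{slln} applies to $U_t=s^{I_t}_t-s^a_t-Y_t$. With (\ref{k1}) it gives
$$
s_{1:T}-s^a_{1:T}\le\delta v_T+\sum_{t\le T}Y_t+o(v_T)\le\delta v_T+o(v_T).
$$
This holds for all $a\in\Par$ and all rational $\delta>0$. $\triangle$

\medskip
If a bound on the fluctuation is known, vigilance is not needed.

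\begin{proposition}\label{known}
Let the game be globally observable, and let $\gamma(t)\in(0,1]$ tend to zero. Then some algorithm is consistent on all admissible sequences with $\Fluc(t)\le\gamma(t)$. If $\gamma(t)\ln t\to0$, some algorithm is Hannan consistent on all of them. If the game is not globally observable, the first assertion fails for $\gamma(t)=1/t$.
\end{proposition}
{\it Proof.} Corollary~1 of Orabona and P\'al~\cite{OP}, with the entropic regularizer, gives an online rule for choosing distributions $q_t$ on $\Par$ such that, for arbitrary real vectors $\hat s_t$ and each $a\in\Par$,
$$
\sum_{t\le T}\hat r_t\le13.3\Bigl(\ln N\sum_{t\le T}\|\hat s_t\|_\infty^2\Bigr)^{1/2},
\qquad\hat r_t=\sum_bq^b_t\hat s^b_t-\hat s^a_t.
$$
Draw $I_t$ from $p_t^j=(1-\epsilon_t)q^j_t+\epsilon_t/N$, with deterministic $\epsilon_t$. Take a representation (\ref{plan}) with the sum over all actions, and put $\hat s^a_t=F_{aI_t}(A_{I_t}\theta_t)/p^{I_t}_t$. Then $U_t=s^{I_t}_t-s^a_t-\hat r_t$ satisfies $E_tU_t\le2\epsilon_t\Delta v_t$. By Jensen's inequality,
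\begin{equation}\label{fixed}
R_T\le2\sum_{t\le T}\epsilon_t\Delta v_t+C\Bigl(v_T\sum_{t\le T}\frac{\Fluc(t)}{\epsilon_t}\Delta v_t\Bigr)^{1/2}.
\end{equation}
For $\epsilon_t=\gamma(t)^{1/2}$ this is $o(v_T)$ by the Toeplitz lemma.

For the second assertion take $\epsilon_t=\min\{1,(\gamma(t)\ln(t+2))^{1/2}\}$. Since $\ln v_t=O(t)$, we have $\|\hat s_t\|_\infty\le C\Delta v_t/\epsilon_t=o(\omega_t)$. Lemma~\ref{slln} gives $\sum_{t\le T}\|\hat s_t\|_\infty=O(v_T)$ almost surely, and hence $\sum_{t\le T}\|\hat s_t\|^2_\infty=o(v_T^2)$. It remains to apply the same lemma to $U_t$.

Finally, without global observability Lemma~\ref{tielem} gives a tie with $h$ invisible to all actions. The constant sequences $\theta^\circ\pm h$ have $\Fluc(t)\le1/t$ and produce the same signals. By (\ref{tie}) their regrets sum to at least $gT$. $\triangle$

\medskip
Theorems~\ref{main} and~\ref{upper} and Propositions~\ref{rates} and~\ref{known} give the following classification.

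\begin{corollary}\label{class}
Every game with a polyhedral cone is of exactly one of five types.
\begin{itemize}
\item[{\rm(i)}] It is trivial. Then zero regret is attainable.
\item[{\rm(ii)}] It is nontrivial, satisfies {\rm(A)} and {\rm(B)}, and is locally observable. Then $R_T\le C\varphi_T^{1/2}v_T$ is attainable, and this order is optimal.
\item[{\rm(iii)}] It satisfies {\rm(A)} and {\rm(B)} and is not locally observable. Then $R_T\le C\varphi_T^{1/3}v_T$ is attainable, and this order is optimal.
\item[{\rm(iv)}] It is globally observable, but {\rm(A)} or {\rm(B)} fails. Then consistency is attainable under each known bound $\gamma(t)\to0$, but no algorithm is universal.
\item[{\rm(v)}] It is not globally observable. Then consistency is unattainable even under the known bound $\gamma(t)=1/t$.
\end{itemize}
\end{corollary}

In a game of type (iv), a constant rate $\epsilon_t=\epsilon$ in (\ref{fixed}) gives $\limsup R_T/v_T\le2\epsilon$ on every admissible sequence. So each positive accuracy can be reached without knowing $\gamma$. Yet no doubling trick, nor any other combination of these algorithms, reaches accuracy zero.

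\section{Examples}\label{ex}

{\it Losses of arbitrary sign.} Let $K=\R^d$. If $[a]$ is vigilant and $h$ is invisible to it, then $a$ is optimal for both $h$ and $-h$, so all $s^i(h)$ coincide. Hence a universal algorithm exists if and only if the signals of each Pareto class determine all loss differences. For unrestricted outcomes, the positive answer to V'yugin's question therefore requires full information, up to a common shift of the losses.

For instance, let $\theta\in\R$, and let two zero-sum trading strategies have losses $\theta$ and $-\theta$, each observing its own result. This game is of type (ii). If the second strategy is replaced by staying out of the market, with zero loss and no signal, the game is of type (iv).

\medskip
{\it Feedback graphs.} Let $\theta$ be the vector of losses of $N\ge2$ actions, and let each action reveal a fixed set of coordinates, as in~\cite{ACDK}. Testing (A) on the coordinate directions shows that a universal algorithm exists exactly in the following cases.
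\begin{center}
\begin{tabular}{ll}
\hline
Outcomes & Each action must observe\\
\hline
nonnegative losses, $K=[0,\infty)^N$ & its own loss\\
gains, $K=(-\infty,0]^N$ & the losses of all other actions\\
signed losses, $K=\R^N$ & all losses\\
\hline
\end{tabular}
\end{center}
In these cases the game is of type (ii). In particular, bandits with nonnegative losses are of type (ii), in agreement with~\cite{CZ}, while bandits with gains are of type (iv).

\medskip
{\it A chain of auditors.} Let $\theta=(\theta^1,\theta^2,c^1,\dots,c^m)$ have nonnegative coordinates. Two forecasters have losses $\theta^1$ and $\theta^2$, and both observe $\theta^1+\theta^2$. There are also $m$ auditors, and auditor $k$ has loss $\theta^1+\theta^2+c^k$. Auditor $1$ observes $\theta^1$. For $k<m$, auditor $k+1$ observes the fee $c^k$.

The forecasters are the Pareto actions, condition (A) holds, and the game is globally observable. However, a set containing an auditor is never vigilant, since it does not observe the fee of its highest-numbered auditor. The elimination removes auditors $m,m-1,\dots,1$ in turn, and the core consists of the forecasters. So (B) fails and the game is of type (iv), for every $m$.

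If auditor $1$ also observes $c^m$, the chain becomes a cycle. Then the set of all actions is vigilant, and the game is of type (iii). Thus a signal about an arbitrarily remote fee, which says nothing about the forecasters, decides whether a universal algorithm exists.

\section{Conclusion}

We have determined when Learner can be consistent on the volume scale under linear partial monitoring, without any advance knowledge of the sizes of the losses or of their fluctuation. Besides estimating loss differences, Learner must be able to bound the regret of its own actions by the signals it receives. Conditions (A) and (B) express this requirement exactly.

Several questions remain open. Our upper bounds apply to any set of outcomes contained in $K$, but the proof of necessity adds outcomes together and so uses convexity. We do not know the criterion for nonconvex cones or nonlinear signals. The threshold in Theorem~\ref{hannan} is sharp, but we have not shown that (A) and (B) are necessary for its conclusion. Finally, we have not optimized the dependence of the constants on the game, and the optimal rates for cones that are not polyhedral are unknown.

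\appendix
\section{Proof of Lemma~\ref{slln}}\label{app}

We use Freedman's inequality~\cite{Fre}. If a martingale $M$ starts at zero, has increments bounded in absolute value by $c$, and has total conditional variance at most $\sigma^2$, then
$$
P\{\max_T|M_T|\ge y\}\le2\exp\Bigl(-\frac{y^2}{2\sigma^2+2cy/3}\Bigr).
$$
Fix $x\in(0,1)$ and put $\rho=x^2/(4C+4)$. Define
$$
M_T=\sum_{t\le T}(U_t-E_tU_t){\bf1}\{c_t\le\rho\omega_t\}.
$$
Over the steps with $v_t\le2^k$, the increments are at most $2\rho2^k/f(2^k)$ in absolute value, and the conditional variances sum to at most $C\rho4^k/f(2^k)$. Since $f(2^k)\ge\ln k-1$,
$$
P\Bigl\{\max_{T:\,v_T\le2^k}|M_T|\ge x2^k\Bigr\}\le2e^{-2f(2^k)}\le\frac{2e^2}{k^2}.
$$
By the Borel--Cantelli lemma, almost surely $|M_T|\le2xv_T$ for all large $T$. Almost surely only finitely many of the indicators vanish, and $v_T\to\infty$. Hence
$$
\limsup_{T\to\infty}\frac1{v_T}\Bigl|\sum_{t\le T}(U_t-E_tU_t)\Bigr|\le2x
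$$
almost surely. Let $x\to0$ along a sequence. $\triangle$

\end{document}
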